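# Stability and accuracy functions for Σ-MINMAX and Σ-MINMIN criteria: a counterexample, corrected formulae and a short proof of the linear case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Libura and Nikulin (2004, Theorem 2.1) state formulae for the stability and accuracy functions of a Pareto optimal solution under Σ-MINMAX and Σ-MINMIN criteria. We show that both formulae are false in this generality. They hold when all criteria are linear, and for that case we give a proof of a few lines. For an arbitrary mixture of Σ-MINMAX and Σ-MINMIN criteria we prove a corrected formula under the original hypotheses. On a ground set of $n$ elements it uses at most $2n$ explicit weight vectors for each criterion and feasible solution. We also correct the formulae for the radii and for lexicographic optima.

**Keywords:** multicriteria combinatorial optimization, stability function, accuracy function, relative regret, worst-case scenario.

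## 1. Introduction

The weights in a combinatorial optimization model are seldom known exactly, so it is useful to know how poor a chosen solution can become when they change. The stability function gives its largest relative error under bounded absolute changes. The accuracy function does the same for bounded relative changes.

These functions were studied for one linear objective by Libura (1999, 2000) and for several by Libura and Nikulin (2006). They are closely related to worst-case relative regret (see Averbakh, 2005, Nikulin et al., 2013). Other stability questions for nonlinear criteria were treated by Emelichev and Krichko (2004) and Emelichev et al. (2004). Our subject is the main result, Theorem 2.1, of Libura and Nikulin (2004), a paper cited below as LN. Its criteria add up the $k$ largest or the $k$ smallest weights of a solution.

**That theorem is false as stated, so it cannot be proved at full strength.** For instance, take the bottleneck criterion and two feasible solutions sharing one very heavy element. Their values stay equal under all small perturbations, yet the formulae of LN predict a positive error. The argument in LN raises the weights on one solution and lowers them on the other, which is impossible on their common elements.

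We therefore prove two substitutes. The first is the theorem of LN for linear criteria. Here a single comparison gives both formulae, with no interchange of maximum and minimum and no separate construction for the lower bound. The second is an exact formula for all the criteria considered in LN. Its proof is longer, but elementary and self-contained.

Two of our tools are standard. Weights that are extreme on one solution and oppositely extreme elsewhere are the usual device for regret with interval data (see Aissi et al., 2009). Using the $k$-th largest weight as a threshold is familiar from $k$-sum optimization (see Punnen and Aneja, 1996, Ogryczak and Tamir, 2003). What we add is the treatment of common elements for nonlinear criteria. We know of no earlier correction of LN. Our comparison of proofs is with LN itself, since we have seen only the abstracts of Libura and Nikulin (2006) and Nikulin et al. (2013).

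Section 2 deals with Pareto optima and Section 3 with lexicographic optima. The counterexamples are verified in Section 4.

## 2. Stability and accuracy functions in the Pareto case

Let $T$ be a family of at least two non-empty subsets of $E=\{e_1,\dots,e_n\}$. Put $K=\max_{t\in T}|t|$ and $N_m=\{1,\dots,m\}$. A weight matrix $C$ has positive rows $c_1,\dots,c_m$, each regarded as a function on $E$. For a row $c$ and a set $q\subseteq E$, write $c(q)=\sum_{e\in q}c(e)$.

For each $i\in N_m$ fix an integer $1\le k_i\le K$, and let $Q_i(t)$ consist of the subsets of $t$ of cardinality $\min\{|t|,k_i\}$. The $i$-th criterion, to be minimized, is

$$f_i(c,t)=\max_{q\in Q_i(t)}c(q)\quad(\Sigma\text{-MINMAX})\qquad\text{or}\qquad f_i(c,t)=\min_{q\in Q_i(t)}c(q)\quad(\Sigma\text{-MINMIN}),\tag{1}$$

evaluated at $c=c_i$. If $k_i=K$, the criterion is called *linear*, and $f_i(c,s)$ means $c(s)$ for every $s\subseteq E$.

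Fix an initial matrix $C^0$ and a solution $t^0\in T$ that is Pareto optimal for it. Define

$$r_i(c,t)=\frac{f_i(c,t^0)-f_i(c,t)}{f_i(c,t)},\tag{2}$$

$$\varepsilon_P(C,t^0)=\max_{t\in T}\min_{i\in N_m}r_i(c_i,t).\tag{3}$$

The choice $t=t^0$ shows that $\varepsilon_P(C,t^0)\ge0$.

Only the weights of elements in a given set $X\subseteq E$ may change. To treat both kinds of perturbation together, put $d_i(e)=0$ for $e\notin X$ and set:

- for *absolute* perturbations, $d_i(e)=1$ on $X$ and $\bar\lambda=\min\{c_i^0(e):e\in X,\ i\in N_m\}$;
- for *relative* perturbations, $d_i(e)=c_i^0(e)$ on $X$ and $\bar\lambda=1$.

For $0\le\lambda<\bar\lambda$ let

$$l_i=c_i^0-\lambda d_i,\qquad u_i=c_i^0+\lambda d_i,\qquad B_i=\{c:\ l_i\le c\le u_i\}.$$

Call $C$ *admissible* if $c_i\in B_i$ for all $i$. Admissible matrices are positive, and their rows can be chosen independently. Let $F_P(\lambda)$ be the maximum of $\varepsilon_P(C,t^0)$ over admissible $C$. For absolute perturbations, $F_P(p)$ is the *stability function* $S_P(t^0,X,p)$. For relative perturbations, $F_P(\delta)$ is the *accuracy function* $A_P(t^0,X,\delta)$.

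Write $\otimes$ for symmetric difference. Theorem 2.1 of LN, with the misprint $t'$ read as $t^0$, asserts that

$$S_P(t^0,X,p)=\max_{t\in T}\min_{i\in N_m}\frac{f_i(c_i^0,t^0)-f_i(c_i^0,t)+p\,\Delta_i(t)}{f_i(c_i^0,t)-p\min\{|t\cap X|,k_i\}},\tag{4}$$

$$A_P(t^0,X,\delta)=\max_{t\in T}\min_{i\in N_m}\frac{f_i(c_i^0,t^0)-f_i(c_i^0,t)+\delta f_i(c_i^0,(t\otimes t^0)\cap X)}{f_i(c_i^0,t)-\delta f_i(c_i^0,t\cap X)}.\tag{5}$$

Here $\Delta_i(t)=|(t\otimes t^0)\cap X|$ if criterion $i$ is linear or $t=t^0$. Otherwise $\Delta_i(t)=\min\{|t\cap X|,k_i\}+\min\{|t^0\cap X|,k_i\}$.

Example 4.1 refutes both formulae for both types of criteria. The linear case survives.

**THEOREM 2.1** *If all criteria are linear, then (4) and (5) hold.*

*Proof.* For $t\in T$, let $C^t$ be the matrix whose row $c_i^t$ equals $l_i$ on $t$ and $u_i$ elsewhere. Among all $c\in B_i$, this row gives (2) both its largest numerator $c(t^0\setminus t)-c(t\setminus t^0)$ and its smallest denominator $c(t)$.

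Given an admissible $C$, choose $t$ attaining the maximum in (3). All the $r_i(c_i,t)$ are then non-negative, so

$$\varepsilon_P(C,t^0)=\min_i r_i(c_i,t)\le\min_i r_i(c_i^t,t)\le\varepsilon_P(C^t,t^0).$$

The last inequality holds for every $t$, and every $C^t$ is admissible. Hence

$$F_P(\lambda)=\max_t\min_i r_i(c_i^t,t)=\max_t\min_i\frac{c_i^0(t^0)-c_i^0(t)+\lambda d_i(t\otimes t^0)}{c_i^0(t)-\lambda d_i(t)}.$$

The two choices of $d_i$ give (4) and (5). ∎

For general criteria we replace the row $c_i^t$ by a set $H_i(t)\subseteq B_i$ of at most $2n$ *test rows*. Put $Y=t\cap t^0\cap X$. Every test row equals $u_i$ on $E\setminus t$ and $l_i$ on $t\setminus Y$. Its values on $Y$ depend on the criterion.

- **Linear.** There is one test row, equal to $l_i$ on $Y$.
- **Nonlinear Σ-MINMAX.** For real $\theta$ and $e\in Y$, let $h^\theta(e)$ be the point of $[l_i(e),u_i(e)]$ nearest to $\theta$. The test rows are the rows $h^\theta$ for which $\theta$ is an entry of $l_i$ or $u_i$.
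- **Nonlinear Σ-MINMIN.** List $Y$ in a fixed order of non-decreasing initial weight $c_i^0$. For each $j=0,\dots,|Y|$ there is one test row, equal to $l_i$ on the first $j$ elements of the list and to $u_i$ on the rest.

**THEOREM 2.2** *For any criteria of the form (1), any $X\subseteq E$, either kind of perturbation and $0\le\lambda<\bar\lambda$,*

$$F_P(\lambda)=\max_{t\in T}\ \min_{i\in N_m}\ \max_{h\in H_i(t)}r_i(h,t).\tag{6}$$

*Proof.* For each $t$, the best test rows for $i=1,\dots,m$ form an admissible matrix. This proves "$\ge$". For "$\le$", recall that all $r_i(c_i,t)$ are non-negative when $t$ attains the maximum in (3). So it is enough to show that

$$c\in B_i,\quad r_i(c,t)\ge0\quad\Longrightarrow\quad r_i(h,t)\ge r_i(c,t)\ \text{ for some }h\in H_i(t).\tag{7}$$

Fix $i$ and $t$, and omit the index $i$. The criteria are non-decreasing in each weight. Thus raising $c$ to $u$ on $E\setminus t$ and lowering it to $l$ on $t\setminus t^0$ cannot decrease $r(c,t)=f(c,t^0)/f(c,t)-1$. We may therefore assume that $c$ agrees with the test rows outside $Y$.

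All three cases rest on one observation.

$(*)$ *Let $h\in B$, and suppose that the same set $q\in Q(t)$ attains both $f(c,t)$ and $f(h,t)$. If $h\le c$ on $q$ and $h\ge c$ outside $q$, then $r(h,t)\ge r(c,t)$.*

Indeed, on passing from $c$ to $h$, the value of $t$ falls by exactly $\gamma=c(q)-h(q)\ge0$. No subset of $E$ loses more than $\gamma$ in weight, so the value of $t^0$ falls by at most $\gamma$. The non-negative numerator of (2) thus does not decrease, and its positive denominator does not increase.

*Linear case.* Apply $(*)$ to the test row, with $q=t$.

*Σ-MINMAX case.* Let $q$ attain $f(c,t)$ and put $\theta=\min_{e\in q}c(e)$. Then $c\ge\theta$ on $q$ and $c\le\theta$ on $t\setminus q$. Each $h^\theta(e)$ lies between $c(e)$ and $\theta$, so

$$\theta\le h^\theta\le c\ \text{ on }q,\qquad c\le h^\theta\le\theta\ \text{ on }t\setminus q.$$

Hence $q$ still consists of heaviest elements of $t$, and $(*)$ gives $r(h^\theta,t)\ge r(c,t)$.

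If $\theta$ is not an entry of $l$ or $u$, it lies between two consecutive values $\alpha<\beta$ among these entries. As $x$ ranges over $[\alpha,\beta]$, each coordinate of $h^x$ is either identically $x$ or a constant outside $(\alpha,\beta)$. One ordering of $E$ therefore sorts all these rows, and $f(h^x,t^0)$ and $f(h^x,t)$ are positive affine functions of $x$. Their ratio is monotone, so one of the test rows $h^\alpha,h^\beta$ satisfies (7).

*Σ-MINMIN case.* Both $l$ and $u$ are non-decreasing along the list $Y$. If $e$ precedes $e'$ in the list and $c(e)>c(e')$, then

$$l(e)\le l(e')\le c(e')<c(e)\le u(e)\le u(e').$$

Exchanging these two weights thus keeps $c$ in $B$. It changes neither $f(c,t)$ nor $f(c,t^0)$, because $e,e'\in t\cap t^0$. So we may assume that $c$ is non-decreasing along $Y$.

Breaking ties according to the list, choose $q$ attaining $f(c,t)$ so that $q\cap Y$ is an initial segment. Let $h$ be the test row for this segment. Then $h\le c$ on $q$ and $h\ge c$ outside $q$. In particular, $q$ still consists of lightest elements of $t$, and $(*)$ applies. ∎

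The *stability radius* and the *accuracy radius* are the values of

$$R_P=\sup\{\lambda\in[0,\bar\lambda):F_P(\lambda)=0\}$$

for absolute and relative perturbations, respectively. Pareto optimality of $t^0$ gives $F_P(0)=0$. For $q,q^0\subseteq E$ put

$$\mu_i(q,q^0)=\inf\{\lambda\ge0:\ c_i^0(q^0)-c_i^0(q)+\lambda d_i(q\otimes q^0)>0\},\tag{8}$$

where $\inf\emptyset=\infty$. When $d_i(q\otimes q^0)>0$, this is the positive part of $(c_i^0(q)-c_i^0(q^0))/d_i(q\otimes q^0)$. With $q$ ranging over $Q_i(t)$ and $q^0$ over $Q_i(t^0)$, define

$$M_i(t)=\begin{cases}\min_{q^0}\max_q\mu_i(q,q^0)&\text{for a }\Sigma\text{-MINMAX criterion},\\ \min_q\max_{q^0}\mu_i(q,q^0)&\text{for a }\Sigma\text{-MINMIN criterion}.\end{cases}$$

**THEOREM 2.3** *For any criteria of the form (1), any $X\subseteq E$ and either kind of perturbation,*

$$R_P=\min\Big\{\bar\lambda,\ \min_{t\in T}\max_{i\in N_m}M_i(t)\Big\}.$$

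*Proof.* Since the rows are independent, $F_P(\lambda)>0$ exactly when some $t$ satisfies the following condition for every $i$:

$$f_i(c,t^0)>f_i(c,t)\quad\text{for some }c\in B_i.\tag{9}$$

For Σ-MINMAX, (9) says that there are $q^0$ and $c$ with $c(q^0)-c(q)>0$ for all $q$. The row equal to $u_i$ on $q^0$ and $l_i$ elsewhere maximizes all these differences at once. For Σ-MINMIN, (9) says that there are $q$ and $c$ with $c(q^0)-c(q)>0$ for all $q^0$. Now the row equal to $l_i$ on $q$ and $u_i$ elsewhere maximizes them all.

In both cases the maximal difference is the expression in (8). It is positive on a possibly empty ray with left end $\mu_i(q,q^0)$. Finite unions and intersections of such rays correspond to minima and maxima of their left ends. Thus, within $[0,\bar\lambda)$, condition (9) holds for $\lambda>M_i(t)$ and fails for $\lambda<M_i(t)$. The formula follows. ∎

## 3. Stability and accuracy functions in the lexicographic case

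Suppose now that $t^0$ is lexicographically optimal for $C^0$ under at least one ordering of the criteria. In this setting LN measure the error by

$$\varepsilon_L(C,t^0)=\min_{i\in N_m}\max_{t\in T}r_i(c_i,t).$$

Define $F_L$ and $R_L$ as above, with $\varepsilon_L$ in place of $\varepsilon_P$. Since $t^0$ minimizes one of the criteria, $F_L(0)=0$.

**THEOREM 3.1** *For a lexicographically optimal $t^0$, any criteria of the form (1), any $X\subseteq E$, either kind of perturbation and $0\le\lambda<\bar\lambda$,*

$$F_L(\lambda)=\min_{i\in N_m}\max_{t\in T}\max_{h\in H_i(t)}r_i(h,t),\qquad R_L=\min\Big\{\bar\lambda,\ \max_{i\in N_m}\min_{t\in T}M_i(t)\Big\}.$$

*Proof.* Independence of the rows gives $F_L(\lambda)=\min_i\max_t\max_{c\in B_i}r_i(c,t)$. For each $i$ the maximum over $(t,c)$ is non-negative, so by (7) it is attained at a test row. Moreover, $F_L(\lambda)>0$ exactly when for every $i$ some $t$ satisfies (9). As shown above, the threshold for (9) is $M_i(t)$, which gives $R_L$. ∎

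## 4. Examples

**Example 4.1 (failure of (4) and (5)).** Let $X=E=\{e_1,e_2,e_3\}$ and $T=\{t^0,t\}$, where $t^0=\{e_1,e_2\}$ and $t=\{e_1,e_3\}$. Take $m=1$ and $k_1=1<K$. In each instance below $t^0$ is optimal. For $0<p<1$ and $0<\delta\le\frac12$ we have:

| criterion | $C^0$ | $S_P$ | right side of (4) | $A_P$ | right side of (5) |
|---|---|---|---|---|---|
| Σ-MINMAX | $(3,1,3)$ | $0$ | $\frac{2p}{3-p}$ | $0$ | $\frac{\delta}{1-\delta}$ |
| Σ-MINMAX | $(3,3,3)$ | $\frac{2p}{3-p}$ | $\frac{2p}{3-p}$ | $\frac{2\delta}{1-\delta}$ | $\frac{\delta}{1-\delta}$ |
| Σ-MINMIN | $(1,1,3)$ | $0$ | $\frac{2p}{1-p}$ | $0$ | $\frac{\delta}{1-\delta}$ |
| Σ-MINMIN | $(1,1,1)$ | $\frac{2p}{1-p}$ | $\frac{2p}{1-p}$ | $\frac{2\delta}{1-\delta}$ | $\frac{\delta}{1-\delta}$ |

In the first instance every admissible row has $c(e_2)\le c(e_1)$, so $f_1(c,t^0)=c(e_1)\le f_1(c,t)$. In the third, $c(e_1)\le c(e_3)$, so $f_1(c,t^0)\le c(e_1)=f_1(c,t)$. In the second and fourth, all weights range over one interval $[l,u]$. The error is then at most $u/l-1$, and this value is attained at $(l,u,l)$ and $(u,u,l)$, respectively.

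Thus (4) can be too large, and (5) can be too large or too small. The two instances of each type also agree in every criterion value and cardinality occurring in (4) and (5). Hence no other expression in those quantities alone can be correct. Repeating the criterion gives counterexamples for every $m$.

Since $\varepsilon_L=\varepsilon_P$ for $m=1$, Theorem 3.1 of LN fails as well. So do their Theorems 2.2 and 3.2, which give zero radii in the first and third instances.

**Example 4.2 (intermediate weights are needed).** Let $T=\{t^0,t\}$ with $t^0=\{e_1,e_2\}$ and $t=\{e_1,e_3,e_4\}$. Take $X=\{e_1,e_2\}$, $C^0=(1,1,1,1)$ and one Σ-MINMAX criterion with $k_1=2$.

For $0<p<1$ the test rows for $t$ are $(\theta,1+p,1,1)$ with $\theta=1-p,\ 1,\ 1+p$. They give the errors $0$, $p/2$ and $p/(2+p)$, so $S_P(t^0,X,p)=p/2$. Lowering the weight of $e_2$ cannot increase the error. Therefore no vertex of the box $B_1$ attains the maximum.

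**Example 4.3 (the traveling salesman instance of LN).** Here $X=E=\{e_1,\dots,e_6\}$, and the tours are $t_1=\{e_1,e_2,e_5,e_6\}$, $t_2=\{e_1,e_3,e_4,e_6\}$ and $t_3=\{e_2,e_3,e_4,e_5\}$. The first criterion is Σ-MINMAX, the second is Σ-MINMIN, $k_1=k_2=3$, and

$$C^0=\begin{bmatrix}2&1&2&3&1&2\\1&3&1&1&2&2\end{bmatrix}.$$

LN deduce from (4) that $S_P(t_1,E,p)\le S_P(t_2,E,p)$ for all $p\in[0,1)$. For $\frac14<p\le\frac12$ the opposite is true.

In this range $e_1,e_3,e_4$ remain three lightest elements of every admissible second row. They all belong to $t_2$, which therefore always minimizes the second criterion. Hence $S_P(t_2,E,p)=0$.

On the other hand, lower both rows by $p$ on $t_3$ and raise them by $p$ elsewhere. The criterion vectors of $t_1$ and $t_3$ become $(5+p,\,5+p)$ and $(6-3p,\,4-3p)$. Consequently,

$$S_P(t_1,E,p)\ge\frac{4p-1}{6-3p}>0.$$

## 5. Conclusions

For linear criteria, formulae (4) and (5) hold because one row simultaneously maximizes the numerator and minimizes the denominator of the relative error. For general Σ-MINMAX and Σ-MINMIN criteria they fail, and using them can reverse the ranking of efficient solutions.

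Formula (6) replaces them under the original hypotheses. It accounts for the perturbable weights shared by two solutions: under Σ-MINMAX these move towards a common level, and under Σ-MINMIN the lighter ones fall while the heavier ones rise. Our formulae still range over all of $T$, and we make no claim that they can be evaluated efficiently when $T$ is given implicitly.
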